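# Multi-Level Monte Carlo Costs Adam a Square Root of the Mixing Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level Monte Carlo (MLMC) gradient estimators are a standard tool for data drawn from a Markov chain. Chernyavskiy et al. combined one with Adam. For the resulting method, MAdam, they state a non-convex rate of $\tau/\sqrt T$, where $\tau$ is the mixing time and $T$ the number of iterations. Other methods attain $\sqrt{\tau/T}$. We show that the loss belongs to the algorithm.

We assume bounded gradients, dimension $d\ge2$, fixed momentum, unit base batch size and a small stabiliser. If $\tau$ is at least polylogarithmic in $T$, no choice of step size or of $\beta_2$ beats the worst-case rate $\sqrt{\tau\min\{\tau,M\}/T}$, where $M$ is the longest roll-out. For smooth sample losses and fixed $d$, a tuned step size without momentum attains this rate. For constant $\beta_2$ and smooth sample losses, the worst-case error floor is $d\tau\sqrt{\min\{\tau,M\}}\,(1-\beta_2)$. In both results, roll-outs with $M\ge\tau$ lose a factor $\sqrt\tau$ against plain Adam ($M=1$). All rates hold up to logarithms and are capped by the trivial bound.

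## 1 Introduction

In reinforcement learning, consecutive gradient samples come from one trajectory and are dependent. For smooth non-convex problems with mixing time $\tau$, the benchmark for the squared gradient norm is $\tilde O(\sqrt{\tau/T})$. MLMC methods reach it, either with parameters that depend on $\tau$ (Beznosikov et al., 2023) or, for bounded objectives, without knowing $\tau$ (Dorfman & Levy, 2022).

Chernyavskiy et al. proposed feeding the MLMC estimator to Adam (Kingma & Ba, 2015). Their Corollary 1 gives the rate $\tilde O(d\tau/\sqrt T)$. For constant $\beta_2$ and long roll-outs, their Theorem 1 leaves an error floor $\tilde O(d\tau\sqrt{1-\beta_2})$. We ask how far these two bounds can be improved.

The answer comes from an asymmetry. In a coordinate with persistent noise, rare long roll-outs enlarge Adam's denominator by $\sqrt\tau$, and descent slows by the same factor. In a coordinate whose accumulator is nearly empty, the chain can mislead Adam for almost $\tau$ iterations before a long roll-out corrects it. Thus MLMC slows the useful motion without limiting the harmful motion.

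Our contributions, under the restrictions listed in the abstract, are as follows.

1. We prove a lower bound for every step size, every admissible $\beta_2$ and every roll-out limit (Theorem 1). For $M\ge\tau$ it is linear in $\tau$, so the stated rate of MAdam cannot be improved in $\tau$ or $T$.
2. For smooth sample losses and no momentum, we prove an upper bound that matches it in fixed dimension for every $M$ (Theorem 2).
3. We determine the error floor for small step sizes (Theorems 3 and 4). For long roll-outs, $d\tau\sqrt{1-\beta_2}$ improves to $d\tau^{3/2}(1-\beta_2)$ and no further.

| Up to logarithms | Earlier bound, large $M$ | Tight order, $M=1$ | Tight order, $M\ge\tau$ |
|---|---|---|---|
| Tuned error, fixed $d$ | $\tau/\sqrt T$ | $\sqrt{\tau/T}$ | $\tau/\sqrt T$ |
| Error floor | $d\tau\sqrt{1-\beta_2}$ | $d\tau(1-\beta_2)$ | $d\tau^{3/2}(1-\beta_2)$ |

## 2 Background

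### 2.1 Stochastic optimization with Markovian noise

We minimise $f(\theta)=\mathbb E_{Z\sim\mu}f(\theta,Z)$ over $\mathbb R^d$, given one trajectory $Z_0,Z_1,\dots$ of a Markov chain.

**Assumption 1.** The function $f$ is $L$-smooth and $f(\theta_0)-\inf f\le\Delta$.

**Assumption 2.** $\|\nabla f(\theta,z)\|\le R$ for all $\theta$ and $z$.

**Assumption 3.** The chain is stationary with law $\mu$. For some $\tau\ge1$, its kernel satisfies $\|P^j(z,\cdot)-\mu\|_{\rm TV}\le2\cdot2^{-j/\tau}$ for all $z$ and $j$.

These are the assumptions of Chernyavskiy et al., except that they use $R-\sqrt\varepsilon$ in the second and write the third entrywise. Our hard instances satisfy their versions too. Some upper bounds need one more condition.

**Assumption 4.** Every $f(\cdot,z)$ is $L$-smooth.

### 2.2 Markovian Adam

**Algorithm 1** (MAdam with base batch size $B=1$). Set $m_0=v_0=0$. For $t=1,\dots,T$:

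1. Draw $N_t=2^{J_t}$ independently, with $\mathbb P\{J_t=j\}=2^{-j}$ for $j\ge1$.
2. Let $S_j$ be the sum of $\nabla f(\theta_{t-1},\cdot)$ over the next $j$ states of the chain.
3. If $N_t\le M$, read $N_t$ states and set $g_t=S_1+S_{N_t}-2S_{N_t/2}$. Otherwise read one state and set $g_t=S_1$.
4. Set $m_t=\beta_1m_{t-1}+g_t$ and $v_t=\beta_2v_{t-1}+g_t\odot g_t$.
5. Set $\theta_t=\theta_{t-1}-\alpha_tm_t/\sqrt{v_t+\varepsilon}$, where $\alpha_t=\alpha(1-\beta_1)\sqrt{H_t}$ and $H_t=\frac{1-\beta_2^t}{1-\beta_2}$.

Output $\theta_{\hat t}$, where $\mathbb P\{\hat t=t\}\propto1-\beta_1^{T-t}$ for $0\le t<T$.

The original pseudocode omits $S_1$ in the first case of step 3. We include it, as the proof of their Lemma 2 does. That pseudocode also skips $N_t-1$ further states when $N_t>M$. Our results hold with or without this skipping. Without it, $M=1$ is plain Adam.

We keep the original error criterion and use three abbreviations:
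$$\mathcal E_T=\mathbb E\big[\|\nabla f(\theta_{\hat t})\|^{4/3}\big]^{3/2},\qquad \nu=\min\{\tau,M\},\qquad H=\frac1{1-\beta_2},\qquad K=\min\{T,H\}.$$

Throughout, $T\ge2$, $\varepsilon>0$, $M\ge1$ is a power of two, $\beta_1\in[0,1)$ is fixed, and $0<1-\beta_2\le(1-\beta_1)/4$. The constants $c,C>0$ depend only on $\beta_1$. A tilde hides powers of logarithms of $T$ or $H$, of $M$, and of $R^2/\varepsilon$.

## 3 Main results

### 3.1 The convergence rate

**Theorem 1** (Lower bound for every tuning)**.** Let $d\ge2$, $\Delta\ge R^2/L$, $\tau\ge C\ln^{10}(eT)$ and $\varepsilon\le cR^2/(dT^3)$. For all $\alpha>0$, $\beta_2$ and $M$, there is a problem satisfying Assumptions 1–4 on which
$$\mathcal E_T\ge\frac{c}{\ln^{19}(eT)}\min\left\{R^2,\ \sqrt\nu\,R\left[\frac{\Delta}{\alpha T}+\min\Big(\alpha d\tau L,\ R\sqrt{d\tau/K}\Big)\right]\right\}.$$
In particular, $\mathcal E_T=\tilde\Omega\big(R^2\min\{1,\sqrt{d\tau\nu/T}\}\big)$.

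**Theorem 2** (Upper bound for every roll-out limit)**.** Let Assumptions 1–4 hold, with $T\ge4$ and $\varepsilon\le R^2$. Take $\beta_1=0$, $\beta_2=1-1/T$ and $\alpha=R/(L\sqrt{\tau T})$. Then
$$\mathcal E_T=\tilde O\Big((L\Delta+dR^2)\sqrt{\tau\nu/T}\Big).$$

**Discussion.** The instance in Theorem 1 has additive noise driven by a finite reversible chain. It depends on the tuning, and the tuning may use $\tau$. In the main construction, misleading spells of the chain push one variable up a staircase whose flat steps prevent it from returning. A second variable, slowed by MLMC, then has to descend the height gained.

**Corollary 1.** Fix $d\ge2$, and let $\beta_1=0$, $\Delta=R^2/L$ and $T\ge4$. Take $\tau$ and $\varepsilon$ as in Theorem 1. Over the problems satisfying Assumptions 1–4,
$$\inf_{\alpha,\beta_2}\ \sup\ \mathcal E_T=\tilde\Theta\left(R^2\min\Big\{1,\sqrt{\tau\min\{\tau,M\}/T}\Big\}\right).$$

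### 3.2 The error floor

**Theorem 3** (Lower bound on a convex problem)**.** Let $d\ge2$, $\Delta\ge R^2/L$ and $\varepsilon\le cR^2/K^3$. There is a convex problem satisfying Assumptions 1–4 such that, for every $\alpha>0$,
$$\mathcal E_T\ge\frac{cR^2}{\ln^4(eK)}\min\Big\{1,\frac{d\tau\sqrt\nu}{K}\Big\}.$$

**Theorem 4** (Upper bound on the floor)**.** Let Assumptions 1–3 hold and $\varepsilon\le R^2$. Then
$$\mathcal E_T\le C\,d\tau\sqrt\nu\,R^2\log_2^{3/2}(2MH)\Big(\frac1H+\frac1M\Big)+\Gamma\Big(\alpha+\frac1{\alpha T}\Big),$$
where $\Gamma$ depends only on $d,L,R,\Delta,\tau,M,\varepsilon,\beta_1,\beta_2$. Under Assumption 4, the term $1/M$ can be deleted.

**Discussion.** Adam clips large gradients, and a roll-out of length $N$ can produce a gradient of size $R\sqrt{N\tau}$. Lemma 4 shows that the asymmetric part of such a gradient has size only $\tilde O(\tau R)$. The resulting bias is then charged to the growth of Adam's own accumulator.

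The improvement needs a small step size. Under the conditions of Theorem 1, the earlier term $\tau R^2\sqrt{1-\beta_2}$ is present, up to logarithms and the cap $R^2$, once $M\ge\tau$ and $\alpha\ge R/(L\sqrt{d\tau K})$.

**Corollary 2.** Let $d\ge2$, $\Delta\ge R^2/L$ and $\varepsilon\le c(1-\beta_2)^3R^2$. Over the problems satisfying Assumptions 1–4,
$$\limsup_{\alpha\to0}\ \limsup_{T\to\infty}\ \sup\ \mathcal E_T=\tilde\Theta\Big(R^2\min\big\{1,\ d\tau\sqrt\nu\,(1-\beta_2)\big\}\Big).$$
If $M\ge H$, the same holds without Assumption 4.

## 4 Conclusion

We determined, up to logarithms, how the worst-case rate and error floor of MAdam depend on the mixing time and the roll-out limit. Both contain the factor $\sqrt{\min\{\tau,M\}}$.

The power of $d$ in the tuned rate remains between $1/2$ and $1$. Theorem 2 uses $\tau$ in the step size, so we do not claim that plain Adam has the better finite-time rate when $\tau$ is unknown. We have not treated momentum or batch sizes that grow with $\tau$, or chains that depend on $\theta$.

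# Supplementary Material

## A Related work

**Markovian noise.** The information-theoretic lower bounds of Duchi et al. (2012) and Beznosikov et al. (2023) reflect the loss of one factor $\tau$ in sample size. Theorem 1 shows that MAdam loses $\tau^2$. This does not conflict with Dorfman & Levy (2022), who analyse AdaGrad-Norm on bounded objectives; our instances are unbounded above. Godichon-Baggioni et al. (2026) obtain $\tilde O(T^{-1/2})$ for MLMC versions of Adagrad and AMSGrad with clipped accumulators. We know of no earlier lower bound on the mixing-time dependence of Adam with MLMC.

**Lower bounds for Adam.** The rare compensating gradient in Theorem 3 is the device of Reddi et al. (2018). Kim (2026) shows that remembered outliers slow Adam. Jin et al. (2026) combine uphill motion, including on a staircase, with a slow subsequent descent. Their constructions are the closest to ours. They use conditionally centred heavy-tailed noise, whereas our samples are bounded and the obstruction comes from dependence and from the estimator. An error term proportional to $1-\beta_2$ appears for independent samples in Dereich et al. (2025).

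**Upper-bound techniques.** We use the surrogate denominator and Hölder step of Ward et al. (2019), the logarithmic potential as in Défossez et al. (2022), delayed conditioning as in Duchi et al. (2012), and the Poisson equation (Benveniste et al., 1990).

## B Auxiliary lemmas and facts

### B.1 The Adam recursion

For one coordinate, put
$$s_t=v_t+\varepsilon,\qquad u_t=m_t/\sqrt{s_t},\qquad \kappa_t=g_t^2/s_t,\qquad r=(1+\beta_1)/2.$$
Our condition on $\beta_2$ gives $H\ge4$ and $\beta_1\le r\beta_2^{3/2}$. Also $\frac12\min\{t,H\}\le H_t\le\min\{t,H\}$. Since $s_t\ge\beta_2^js_{t-j}$,
$$|u_t|\le\sum_{j<t}r^j\sqrt{\kappa_{t-j}}\le C,\qquad u_t^2\le C\sum_{j<t}r^j\kappa_{t-j}.\tag{1}$$
Since $1-\kappa_t\ge\beta_2s_{t-1}/s_t$,
$$\sum_{t_1<t\le t_2}\kappa_t\le\ln\frac{s_{t_2}}{s_{t_1}}+\frac{2(t_2-t_1)}H.\tag{2}$$

### B.2 Roll-out lengths and the output

Summing geometric series gives, for $0<x\le1$,
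$$\mathbb EN_t^{1/2}\le3,\qquad\mathbb E\min\{1,xN_t\}\le x\big(2+\log_2(1/x)\big).\tag{3}$$
Every output index has probability between $c/T$ and $C/T$. For random variables $X\ge0$ and $a>0$, Hölder's inequality gives
$$(\mathbb EX^{4/3})^{3/2}\le\mathbb E[aX^2]\,(\mathbb Ea^{-2})^{1/2}.\tag{4}$$

## C Proof of the lower bounds

### C.1 Notations

Multiplying the losses by a constant and $\varepsilon$ by its square leaves the iterates unchanged. We therefore take $R=4$. Our sample gradients will have norm at most $3$. Set
$$\Lambda=C_0\ln(eK),\qquad\ell=\lceil H\Lambda\rceil,\qquad\pi=\frac1{K\Lambda^4},$$
where $C_0=C_0(\beta_1)$ is sufficiently large. Constants inside the proofs do not depend on $C_0$, although those in the theorem statements do.

Let $\psi(0)=0$ and $\psi'(w)=\min\{1,L\max(w,0)\}$. This function is convex, non-negative and $L$-smooth, and $\psi'(w)=1$ for $w\ge1/L$.

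The chain has three parameters: a power of two $n$, a real number $\sigma$ and an integer $k\ge1$. They satisfy
$$n\le\min\{\nu,K^{2/3}\},\qquad1\le\sigma\le\tau,\qquad k\sigma\le K.$$
Put $p=\sigma\pi$, so that $kp\le\Lambda^{-4}$. A state is a pair $z=(\eta,\lambda)$ with independent components:

- The *sign* $\eta\in\{\pm1\}$ flips with probability $1/(2n)$ at each step.
- The *label* $\lambda\in\{0,\dots,k\}$ is redrawn with probability $1/\sigma$ at each step, from the law giving mass $p$ to each of $1,\dots,k$.

This chain is reversible. Its distance from stationarity after $j$ steps is at most $(1-1/n)^j+(1-1/\sigma)^j$, so Assumption 3 holds.

### C.2 Technical lemmas

Call iteration $t$ *clean* for label $i\ge1$ if both of the following hold:

- Label $i$ occurs in no state read or skipped during the iterations in $(t-2\ell,t]$.
- $\sum_{j\le t-\ell}\beta_2^{t-j}N_j^2\le e^{-\Lambda/2}$.

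**Lemma 1.** Each iteration $t\le T$ is clean with probability at least $1-C\Lambda^{-2}$.

*Proof.* Label $i$ occurs among $N$ consecutive states with probability at most $p+\min\{1,\pi N\}$. The window contains at most $\min\{T,2\ell\}\le4K\Lambda$ iterations. By (3), the first condition fails with probability at most $p+4K\Lambda\cdot\pi\Lambda\le5\Lambda^{-2}$.

By subadditivity and (3), the fourth root of the sum in the second condition has expectation at most $12Ke^{-\Lambda/4}$. That condition therefore fails with probability at most $12Ke^{-\Lambda/8}\le\Lambda^{-2}$. □

**Lemma 2** (A slow coordinate)**.** Suppose that for a coordinate $x$, the derivative $\partial_xf(\theta,z)$ equals $\eta$ plus a function of $\theta$ bounded in absolute value by $a_0\le1/4$. Then for $t\le T$ we can write $x_t-x_0=X_t+Y_t$, where $X_t$ is symmetric given all roll-out lengths and labels, and
$$\mathbb E|Y_t|\le C\alpha a_0T/\sqrt n.$$

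*Proof.* Let $\xi_t$ be the estimator applied to the signs alone, so that $|g_t-\xi_t|\le a_0$. Let $s_t^\circ$ and $u_t^\circ$ be computed from $\xi$. Put $X_t=-\sum_{j\le t}\alpha_ju_j^\circ$. Reversing all signs proves its symmetry.

Each $\xi_t$ is an odd integer, so $s_t^\circ\ge H_t$. Minkowski's inequality gives $|\sqrt{s_t}-\sqrt{s_t^\circ}|\le a_0\sqrt{H_t}\le\sqrt{s_t^\circ}/4$. The two momenta differ by at most $a_0/(1-\beta_1)$. Hence
$$\sqrt{H_t}\,|u_t-u_t^\circ|\le Ca_0\sqrt{H_t/s_t^\circ}\,\big(1+\sqrt{H_t}\,|u_t^\circ|\big).\tag{5}$$

The variables $|\xi_t|$ are i.i.d., because they depend only on the lengths and on disjoint sets of flips. Let $j_t=\lceil\min\{t,H\}\rceil\ge H_t$. The last $j_t$ terms of $s_t^\circ$ have weights at least $1/4$, so exchangeability gives $\mathbb E[\xi_t^2/s_t^\circ]\le4/H_t$. By (1) and $H_t\le(1+j)H_{t-j}$, we get $\mathbb E[H_t(u_t^\circ)^2]\le C$.

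Next, we claim that $\mathbb P\{|\xi_t|\ge n/2\}\ge1/(16n)$. This is trivial for $n\le2$. For $n\ge4$, condition on $N_t=n$, which has probability $1/n$. With probability at least $1/16$, the sign changes exactly once in the roll-out, at a position $i\in[n/4+2,n/2+1]$. In that case $|\xi_t|=2i-3\ge n/2$.

By the Chernoff bound, $s_t^\circ\ge j_tn/512$ except with probability $e^{-j_t/(128n)}$. Since $H\ge n^{3/2}$,
$$\mathbb E[H_t/s_t^\circ]\le C/n+e^{-t/(128n)}.$$
Apply Cauchy–Schwarz to (5) and sum over the iterations. This gives $\mathbb E|Y_t|\le C\alpha a_0(T/\sqrt n+n)$, and $n^{3/2}\le T$ finishes the proof. □

### C.3 Proof of Theorem 3

Let $n$ be the largest power of two not exceeding $\min\{\nu,K^{2/3}\}$. Set
$$\sigma=\min\{\tau,K/\sqrt n\},\qquad k=\min\{d-1,\lfloor K/(\sigma\sqrt n)\rfloor\}.$$
Then $k\sigma\sqrt n\ge\frac12\min\{K,d\tau\sqrt n\}$. If $\nu>K^{2/3}$, we also have $\tau\sqrt{2n}\ge K$. Therefore
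$$\tfrac13\min\{K,d\tau\sqrt\nu\}\le k\sigma\sqrt n\le K.\tag{6}$$

Use $k+1$ coordinates $x,y^{(1)},\dots,y^{(k)}$. Let $a_0^2=c_1kp\sqrt n$ for a small constant $c_1$, and define
$$w=a_0x+\frac p2\sum_iy^{(i)},\qquad f(\theta,z)=\psi(w)+\eta x+\sum_i(\mathbf 1\{\lambda=i\}-p)\,y^{(i)}.$$
Start at $w_0=1/L$. The objective $\psi(w)$ is convex and Assumptions 1–4 hold. The hypothesis on $\varepsilon$ gives $\varepsilon\le p^2$.

Consider the coordinate $y^{(i)}$. Its estimator is a number in $[-p,-p/2]$ plus an integer of absolute value at most $N_t/2$. The integer vanishes unless label $i$ is read. In particular, $p/2\le|g_t|\le N_t$.

At a clean iteration $t$, the iterations up to $t-\ell$ contribute at most $e^{-\Lambda/4}/(1-r)\le p/4$ to $|m_t|$ and at most $p^2$ to $v_t$. Hence $m_t\le-p/4$ and $s_t\le4p^2H_t$, which gives
$$\sqrt{H_t}\,u_t\le-1/8.$$

Fix $t\in[T/2,T]$. By (3), $\mathbb Es_t^{1/4}\le13K$. Since $s_1\ge p^2/4$, Jensen's inequality gives $\mathbb E\ln(s_t/s_1)\le\Lambda$. By (1) and (2),
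$$\mathbb E\sum_{j\le t}H_ju_j^2\le CK(\Lambda+t/H)\le Ct\Lambda.$$
Let $D^{(i)}$ be the sum of $1/8+\sqrt{H_j}|u_j|$ over the iterations $j\le t$ that are not clean. Lemma 1 and Cauchy–Schwarz give $\mathbb ED^{(i)}\le Ct/\sqrt\Lambda\le t/128$. By Lemma 2,
$$w_t-w_0\ge\alpha(1-\beta_1)\frac p2\Big(\frac{kt}8-\sum_iD^{(i)}\Big)+a_0(X_t+Y_t).$$

By symmetry and Markov's inequality, with probability at least $\frac12-\frac18-\frac18$ we have simultaneously
$$X_t\ge0,\qquad\sum_iD^{(i)}\le kt/16,\qquad|Y_t|\le8C\alpha a_0T/\sqrt n.$$
For small $c_1$ these imply $w_t\ge w_0$, and so $\|\nabla f(\theta_t)\|\ge a_0$. Thus $\mathcal E_T\ge ca_0^2$, and (6) completes the proof. □

### C.4 Proof of Theorem 1

If $K<\tau\sqrt\nu$, Theorem 3 already gives the claim. So assume $K\ge\tau\sqrt\nu$. Take $k=1$, $\sigma=\tau$, and $n$ the largest power of two not exceeding $\nu$. The hypothesis gives $\tau\ge\Lambda^{10}$.

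**Step 1: the instance.** Put
$$\bar\alpha=\alpha\sqrt{(d-1)K},\qquad n_*=\lfloor\tau/\Lambda^2\rfloor,\qquad\rho=\frac{\bar\alpha\sqrt{n_*}}{\Lambda^3},\qquad\omega=\min\{1,L\rho/4\}.$$
Note that $\rho\ge\bar\alpha\Lambda/2$. Define a staircase $h$ by $h(0)=0$ and
$$h'(y)=\tfrac14\min\{\omega,L\operatorname{dist}(y,F)\},\qquad F=(-\infty,0]\cup\bigcup_{i\ge1}[(2i-1)\rho,2i\rho].$$
Each rising segment adds at least $3\omega\rho/16$, half of it before its midpoint. Hence
$$h(y)\ge\omega y/32\quad\text{for }y\ge\rho/2.\tag{7}$$
Since also $h'=\omega/4$ on $[\omega/L,\rho/2]$ and $p\le1/32$, we have $h(y)-p\omega y\ge-1/L$ everywhere.

Let $x$ be the first coordinate, and let $y$ be the sum of the other coordinates divided by $\sqrt{d-1}$. For a number $a_0\in(0,1/4]$ chosen in Step 5, define
$$w=a_0x+h(y),\qquad f(\theta,z)=\psi(w)+h(y)+\eta x-\lambda\omega y.$$
Start at $y_0=0$ and $w_0=\Delta/2$. Each sample gradient has Lipschitz constant at most $L/8+L/4+L/4$. The initial gap is at most $\Delta/2+1/L\le\Delta$. Thus Assumptions 1–4 hold.

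The last $d-1$ coordinates receive equal gradients. So $y$ follows scalar Adam with stabiliser $\bar\varepsilon=(d-1)\varepsilon\le1/T$ and steps $\bar\alpha_t=\sqrt{d-1}\,\alpha_t$. These satisfy $\bar\alpha_t\le\bar\alpha$ for $t\le T$, and $\bar\alpha_t\ge c\bar\alpha$ for $t\ge K/4$. Below, $g_t,m_t,s_t$ refer to this scalar recursion.

We always have $|g_t|\le\omega N_t$. Call an iteration *mixed* if it reads both labels. In every other iteration,
$$g_t=(1+\psi'(w_{t-1}))\,h'(y_{t-1})-\lambda\omega,$$
and the first term lies in $[0,\omega/2]$.

**Step 2: flat steps stop the return.** By (1), there is $\rho_0=C\bar\alpha\le\rho/4$ that bounds every single move of $y$. We choose it so that it also bounds the total later effect of any current momentum, namely $\sum_{t>t_1}\bar\alpha_t\beta_1^{t-t_1}|m_{t_1}|/\sqrt{s_t}$. Consequently, if $g_t$ keeps one weak sign on $(t_1,t_2]$, then $y$ moves in the opposite direction by at least
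$$\sum_{t_1<t\le t_2}\bar\alpha_t|g_t|/\sqrt{s_t}-\rho_0.\tag{8}$$

Over a stretch without mixed iterations, $y$ falls by at most $3\rho$. Otherwise it would cross an interval of length $\rho$ contained in $F$. On its last entry from above, it penetrates by at most $\rho_0$. While it remains inside, $g_t\le0$, so by (8) it falls by at most another $\rho_0$. This contradicts $2\rho_0<\rho$.

**Step 3: a kick gains many steps.** In Steps 3 and 4, assume $\bar\varepsilon\le\omega^2$. Say that a *kick* occurs at $t\in[T/4,T/3]$ if iteration $t$ is clean and all states of the next $n_*$ iterations have label $1$.

We first show that $s_t\le Cn_*\omega^2$ at a kick. If $t\le2\ell$, then $y$ has never moved and $v_t=0$. Otherwise, for $t-\ell<j\le t$ we have $0\le g_j\le\omega/2$ and $\bar\alpha_j\ge c\bar\alpha$. Step 2 gives
$$\sum_{t-\ell<j\le t}g_j/\sqrt{s_j}\le C\rho/\bar\alpha\le C\sqrt{n_*}.$$
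Now iterate the inequality
$$\sqrt{s_j}\le\sqrt{\beta_2s_{j-1}}+\frac{g_j^2+(1-\beta_2)\bar\varepsilon}{\sqrt{s_j}}$$
and use the second condition of cleanness. This yields
$$\sqrt{s_t}\le\sqrt{\beta_2^\ell s_{t-\ell}}+2\sqrt{\bar\varepsilon}+C\omega\sqrt{n_*}\le C\omega\sqrt{n_*}.$$

During the kick, $g_j\in[-\omega,-\omega/2]$, so $s_j\le Cn_*\omega^2$ throughout. By (8), $y$ rises by at least $c\bar\alpha\sqrt{n_*}-\rho_0\ge c\Lambda^3\rho$.

**Step 4: counting kicks.** Let $I$ be the number of kicks and $I'$ the number of mixed iterations up to time $T$. Kicks are more than $2\ell\ge n_*$ iterations apart, and they end by time $T/2$. Removing the kicks and mixed iterations leaves at most $1+I+I'$ stretches. Hence, for $t\in[T/2,T]$,
$$y_t\ge c\Lambda^3\rho I-4\rho(1+I+I').\tag{9}$$

After a clean iteration, the next label is $1$ with probability $\pi$. By (3), it is then redrawn within $n_*$ iterations with probability at most $n_*\Lambda/\tau\le1/\Lambda$. So each of at least $T/24$ times carries a kick with probability at least $\pi/2$.

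The label changes at any given step with probability at most $2\pi$, so (3) gives $\mathbb EI'\le2\pi\Lambda T$. The variable $\Xi=I-I'/\Lambda^2$ therefore satisfies
$$\mathbb E\,\Xi\ge\pi T/50,\qquad\Xi\le1+T/(2\ell)\le2\Lambda^4\pi T.$$
It follows that the event $\mathcal A=\{\Xi\ge\pi T/100\}$ has probability at least $q=\Lambda^{-4}/200$. This event depends only on lengths and labels.

On $\mathcal A$ we have $I\ge\max\{1,\pi T/100\}$ and $I'\le\Lambda^2I$. By (9), $y_t\ge c\Lambda^3\rho I\ge\rho$. By (7),
$$h(y_t)\ge c\Delta_1,\qquad\text{where }\Delta_1=\omega\rho\Lambda^3\pi T.$$

**Step 5: conclusion.** If instead $\omega^2<\bar\varepsilon\le1/T$, then $\rho=4\omega/L$ and $\Delta_1\le4/L\le\Delta$. Since $h\ge0$, in either case the following holds on $\mathcal A$ for $t\in[T/2,T]$:
$$w_t-1/L\ge c(\Delta+\Delta_1)+a_0(X_t+Y_t).$$
By Lemma 2, with probability at least $q/2-q/4$ the event $\mathcal A$ occurs, $X_t\ge0$, and $|Y_t|\le C\alpha a_0T/(q\sqrt n)$. Choose
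$$a_0^2=c_2\min\Big\{1,\frac{q\sqrt n\,(\Delta+\Delta_1)}{\alpha T}\Big\}$$
with $c_2$ small. On that event $w_t\ge1/L$, so $\|\nabla f(\theta_t)\|\ge a_0$. Thus $\mathcal E_T\ge cq^{3/2}a_0^2$.

Substituting the definitions gives
$$\frac{\Delta_1}{\alpha T}\ge c\Lambda^{-9}\min\big\{\alpha d\tau L,\sqrt{d\tau/K}\big\},$$
which proves the displayed bound. The last assertion of the theorem follows from $K\le T$ and
$$\frac\Delta{\alpha T}+\alpha d\tau L\ge2\sqrt{d\tau L\Delta/T}\ge2R\sqrt{d\tau/T}.\qquad\square$$

## D Proof of the upper bounds

### D.1 Notations

Let $\mathbb E_t$ condition on the history before iteration $t$, and let $z_t$ be the last state passed before it. Put $G_t=\nabla f(\theta_{t-1})$ and, coordinatewise, $V_t=\beta_2v_{t-1}+\varepsilon$.

Let $b$ be the least power of two with $b\ge\tau\log_2(2MH)$, and let $\delta=1/(MH)$. Given the chain up to any fixed time, its continuation from $b$ steps later is within $\delta$ of a stationary chain in total variation.

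### D.2 Technical lemmas

The first lemma is standard (cf. Dorfman & Levy, 2022).

**Lemma 3.** We have $\mathbb E_tg_t=\bar g(\theta_{t-1},z_t)=:\bar g_t$, where
$$\bar g(\theta,z)=\frac1M\sum_{j=1}^M\mathbb E[\nabla f(\theta,Z_j)\mid Z_0=z].$$
Moreover,
$$\|\bar g_t-G_t\|\le6\tau R/M,\qquad\mathbb E_t\|g_t\|^2\le R_g^2:=C_1R^2\min\{M,\tau\log_2(2M)\},$$
for an absolute constant $C_1\ge1$.

*Proof.* The mean telescopes to $\mathbb E_tS_M/M$. A centred sample taken $j$ steps ahead has conditional mean of norm at most $4R\,2^{-j/\tau}$. Summing over $j$ gives the bias bound. The same estimate bounds the covariances, so $\mathbb E_t\|S_N-2S_{N/2}\|^2\le CR^2N\min\{N,\tau\}$. Sum this over dyadic $N\le M$ with weights $1/N$. □

**Lemma 4** (The estimator is nearly symmetric)**.** For $V>0$ known before iteration $t$, put
$$\kappa(x)=\frac{x^2}{V+x^2},\qquad\varphi(x)=x-x\sqrt{1-\kappa(x)}.$$
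Then every coordinate of the estimator satisfies
$$|\mathbb E_t\varphi(g_t)|\le CbR\,\mathbb E_t\kappa(g_t)+CR/H.$$

*Proof.* All expectations are conditional. The function $\varphi$ is odd, $|\varphi(x)|\le|x|\kappa(x)$, and $0\le\varphi'=1-(1-\kappa)^{3/2}\le\frac32\kappa$. The function $\sqrt\kappa$ is increasing in $|x|$ and subadditive. Hence $\|X\|_\kappa=(\mathbb E\kappa(X))^{1/2}$ obeys the triangle inequality.

If $N_t\le4b$ or $N_t>M$, then $|g_t|\le4bR$. These cases contribute at most $4bR\,\mathbb E\kappa(g_t)$.

Now fix a dyadic $N$ with $8b\le N\le M$. Write $g^{[N]}$ for the estimator at length $N$, and define
$$B_0=S_b-S_1,\quad B_1=S_{2b}-S_b,\quad B_2=S_{4b}-S_{2b},\quad B_*=S_{N/2+b}-S_{N/2}.$$
Then
$$g^{[N]}=Y+(B_*-B_0),\qquad Y=(S_N-S_{N/2+b})-(S_{N/2}-S_b).$$
The two blocks in $Y$ have equal length, and each follows a gap of $b$ steps. So the law of $Y$ is within $2\delta$ of a symmetric law, and $|\mathbb E\varphi(Y)|\le4\delta NR$. Since $|B_*-B_0|\le2bR$, the mean value theorem gives
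$$|\mathbb E\varphi(g^{[N]})|\le4\delta NR+6bR\big(\mathbb E\kappa(g^{[N]})+\mathbb E\kappa(B_*-B_0)\big).\tag{10}$$

We bound the last term using two shorter roll-outs. Direct expansion gives
$$g^{[2b]}=B_1-B_0,\qquad g^{[2b]}+g^{[4b]}=B_2-2B_0.$$
Let $e=\|g^{[2b]}\|_\kappa+\|g^{[4b]}\|_\kappa$. These two lengths are drawn with probabilities $1/(2b)$ and $1/(4b)$, so $e^2\le8b\,\mathbb E\kappa(g_t)$.

Let $\tilde B_0$ be a copy of $B_0$ independent of the chain. The laws of $(B_0,B_2)$ and $(\tilde B_0,B_2)$ are within $2\delta$. Therefore
$$\|B_0-\tilde B_0\|_\kappa\le\|B_2-2B_0\|_\kappa+\|B_2-2\tilde B_0\|_\kappa\le2e+\sqrt{2\delta}.$$
It follows that $\|B_1-\tilde B_0\|_\kappa\le3e+\sqrt{2\delta}$. The laws of $(B_0,B_*)$ and $(\tilde B_0,B_1)$ are also within $2\delta$, so
$$\mathbb E\kappa(B_*-B_0)\le18e^2+6\delta\le144\,b\,\mathbb E\kappa(g_t)+6\delta.$$

Insert this into (10) and sum with weights $1/N$. The weights sum to at most $1/(4b)$, and $\delta\log_2(2M)\le1/H$. □

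### D.3 Proof of Theorem 2

If $T\le b$, the claim follows from $\mathcal E_T\le R^2$. Otherwise put
$$\bar\alpha=\frac{R}{L\sqrt\tau}\ge\alpha_t,\qquad\zeta^2=C_1bR^2\ge R_g^2.$$
Let $A_t$ be the diagonal matrix with entries $\alpha_t(V_t+\zeta^2)^{-1/2}\le\bar\alpha/\zeta$, and set
$$\Sigma=\sum_{t\le T}\mathbb E\langle G_t,A_tG_t\rangle,\qquad U=\sum_{t\le T}\mathbb E\|u_t\|^2.$$
Here $u_t^2=\kappa_t$ in every coordinate, so (2) and Jensen's inequality give $U=\tilde O(d)$.

In each coordinate, $|\alpha_tu_t-A_tg_t|\le A_t\sqrt{\kappa_t}\,(|g_t|+\zeta)$. Cauchy–Schwarz and Young's inequality then give
$$\sum_t\alpha_t\mathbb E\langle G_t,u_t\rangle\ge\sum_t\mathbb E\langle G_t,A_t\bar g_t\rangle-\Sigma/4-4\zeta\bar\alpha U.\tag{11}$$

For $t>b$ put $t'=t-b$. Note that $\sum_t\mathbb E\|\theta_{t-1}-\theta_{t'-1}\|^2\le\bar\alpha^2b^2U$. We make four successive replacements in $\langle G_t,A_t\bar g_t\rangle$ and record their total expected costs.

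1. Replace $G_t$ by $G_{t'}$. Coordinatewise, $|A_t\bar g_t|\le A_t\mathbb E_t\sqrt{\kappa_ts_t}\le\bar\alpha\sqrt{\mathbb E_t\kappa_t}$. The cost is at most $L\bar\alpha^2bU$.
2. Replace $A_t$ by $A_{t'}$. In one step, an entry of $A_t$ increases by at most $(\beta_2^{-1/2}\alpha_{t+1}-\alpha_t)/\zeta$. Its total variation is therefore at most $C\bar\alpha/\zeta$. The cost is at most $CdbR^2\bar\alpha/\zeta$.
3. Replace $\bar g_t$ by $\bar g(\theta_{t'-1},z_t)$. By Assumption 4 and Young's inequality, the cost is at most $\Sigma/4+L^2\bar\alpha^3b^2U/\zeta$.
4. Replace $\bar g(\theta_{t'-1},z_t)$ by $G_{t'}$. Under $\mathbb E_{t'}$, the law of $z_t$ is within $\delta\le1/T$ of $\mu$. The cost is at most $2R^2\bar\alpha/\zeta$.

The first and last $b$ indices cost at most $2bR^2\bar\alpha/\zeta$. Apart from $\Sigma/4$, every cost is $\tilde O(dR^2/L)$, and so is $\zeta\bar\alpha U$.

By smoothness, the left side of (11) is at most $\Delta+L\bar\alpha^2U/2$. Hence $\Sigma\le2\Delta+\tilde O(dR^2/L)$.

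The least entry $a_t$ of $A_t$ satisfies $\mathbb Ea_t^{-2}\le C(R_g^2+\zeta^2/t)/\alpha^2$. Since $b<T$, the average of this over $t$ is $\tilde O(R_g^2/\alpha^2)$. Applying (4) with a uniformly random $t$ gives
$$\mathcal E_T=\tilde O\Big(\frac{\Sigma R_g}{\alpha T}\Big)=\tilde O\Big((L\Delta+dR^2)\sqrt{\tau\nu/T}\Big).\qquad\square$$

### D.4 Proof of Theorem 4

Let $\gamma=C_2bR(1/H+1/M)$ with $C_2$ large, omitting $1/M$ under Assumption 4. Work in one coordinate, and put
$$\chi_t=\operatorname{sign}(G_t)\,(|G_t|-\gamma)_+,\qquad W_t=V_t^{-1/2},\qquad D_t=\kappa_tW_t,\qquad\Omega_t=\frac{bR}H|\chi_t|W_t.$$
Write $X_t\preceq Y_t$ when
$$\sum_{t\le T}\mathbb EX_t\le\sum_{t\le T}\mathbb EY_t+\Gamma(1+\alpha T).$$

We have $W_t\le\varepsilon^{-1/2}$, $|\chi_t|\le R$ and, by (1), $|\chi_{t+1}-\chi_t|\le\Gamma\alpha$. Suppose that $\mathbb E|X_t|\le\Gamma$ for all $t$. Then replacing $\chi_tX_{t-j}$ by $\chi_tX_t$ changes the expected sum by at most $\Gamma|j|(1+\alpha T)$. The same holds with $|\chi_t|$. We call this *shifting*.

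**Step 1: normalisation.** From $s_t=V_t+g_t^2$ and $\beta_2s_t\le V_{t+1}\le s_t$, we get
$$\tfrac12D_t\le W_t-s_t^{-1/2}\le D_t,\qquad0\le W_{t+1}-s_t^{-1/2}\le\min\{W_t,W_{t+1}\}/H.\tag{12}$$
Thus $D_t\le2(W_t-W_{t+1})+2W_t/H$. Shifting gives
$$bR\,|\chi_t|D_t\preceq2\Omega_t.\tag{13}$$
With $V=V_t$, we have $g_t/\sqrt{s_t}=W_t(g_t-\varphi(g_t))$. Lemma 4 and (13) imply
$$\chi_tW_t\bar g_t\preceq\chi_tg_t/\sqrt{s_t}+C\Omega_t.\tag{14}$$

**Step 2: momentum.** By (12),
$$\Big|u_t-\beta_1u_{t-1}-\frac{g_t}{\sqrt{s_t}}\Big|\le\sum_{1\le j<t}\beta_1^j|g_{t-j}|\Big(D_t+\frac{W_t}H\Big).$$
Also $W_t\le\beta_2^{-j/2}s_{t-j}^{-1/2}\le\beta_2^{-j/2}W_{t-j}$. Multiply the display by $|\chi_t|$. The part containing $W_t/H$ is $\preceq C\Omega_t$, by shifting and $\mathbb E_t|g_t|\le R_g\le CbR$.

For the other part, use $|g_{t-j}|\le bR+g_{t-j}^2/(bR)$ and
$$g_{t-j}^2\,\mathbb E_tD_t\le g_{t-j}^2R_g^2W_t^3\le CbR^2\beta_2^{-3j/2}D_{t-j}.$$
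Since $\beta_1\beta_2^{-3/2}\le r$, shifting and (13) show that this part is also $\preceq C\Omega_t$. Shifting $u_{t-1}$ now gives
$$\chi_tg_t/\sqrt{s_t}\preceq(1-\beta_1)\chi_tu_t+C\Omega_t.\tag{15}$$

**Step 3: truncation bias.** Lemma 3 gives
$$\chi_tW_t(G_t-\bar g_t)\le6\tau R\,|\chi_t|W_t/M.$$
Under Assumption 4 we use a different bound. Let $Q$ be the transition kernel of $(z_t)$. Then $Q^j$ is a mixture of powers $P^i$ with $i\ge j$. Consequently,
$$\Psi(\theta,\cdot)=\sum_{j\ge0}Q^j\big(\nabla f(\theta)-\bar g(\theta,\cdot)\big)$$
is bounded by $C\tau R$ and is $C\tau L$-Lipschitz in $\theta$.

With $\Psi_t=\Psi(\theta_{t-1},z_t)$, the difference $G_t-\bar g_t$ equals $\Psi_t-\mathbb E_t\Psi_{t+1}$ up to $\Gamma\alpha$. Shifting, (12) and (13) give
$$\chi_tW_t(G_t-\bar g_t)\preceq\chi_t(W_{t+1}-W_t)\Psi_{t+1}\preceq C\Omega_t.$$

**Step 4: descent.** The constants in Steps 1–3 do not depend on $C_2$, and $\chi_tG_t=\chi_t^2+\gamma|\chi_t|$. For large $C_2$, combining (14), (15) and Step 3 gives
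$$\chi_t^2W_t\preceq(1-\beta_1)\chi_tu_t\le(1-\beta_1)\big(G_tu_t+\gamma|u_t|\big).$$

By (1), (2) and Cauchy–Schwarz, $\sum_t\mathbb E|u_t|\le CT/\sqrt H+\Gamma$. Smoothness gives $\sum_t\alpha_t\langle G_t,u_t\rangle\le\Delta+\Gamma\alpha^2T$. In addition, $\sum_t|\alpha_t-\alpha(1-\beta_1)\sqrt H|\le\Gamma\alpha$. Summing over coordinates and using $1/T\le\alpha+1/(\alpha T)$, we obtain
$$\frac1T\sum_{t\le T}\sum_{i\le d}\mathbb E[\chi_{t,i}^2W_{t,i}]\le\frac{Cd\gamma}{\sqrt H}+\Gamma\Big(\alpha+\frac1{\alpha T}\Big).$$

Apply (4) with $X=\|\chi_t\|$ and $a=\min_iW_{t,i}$, for which $\mathbb Ea^{-2}\le2HR_g^2$. Finally, $\|G_t-\chi_t\|^2\le d\gamma R\le d\gamma R_g$. Therefore
$$\mathcal E_T\le Cd\gamma R_g+\Gamma\Big(\alpha+\frac1{\alpha T}\Big).$$
Substituting the definitions of $\gamma$, $b$ and $R_g$ proves the theorem. □
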